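\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[round]{natbib}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Tan}{\mathcal{T}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\begin{trivlist}\item[]\textit{Proof.}}{\hfill$\Box$\end{trivlist}}

\begin{document}
\title{Log-mean linear models, variable coding\\ and marginal independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\small
Graphical models of marginal independence are known to be log-mean linear, whatever the coding of the variables. This paper strengthens that result to a characterization. For variables with any finite numbers of levels, we prove that a model is log-mean linear under every coding if and only if it is a marginal independence model. For binary variables we classify all models that are log-mean linear under any two given codings. It follows that $\lceil\log_2(p+1)\rceil$ recodings, and no fewer, single out the marginal independence models on $p\ge3$ variables. We also determine which context-specific independence models are log-mean linear. Finally, in every smooth parameterization that makes all bidirected graph models linear, the only linear conditional independence models are those of marginal independence.
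\end{abstract}

\section{Introduction}
A parameterization of a contingency table is useful to the extent that it turns hypotheses of interest into linear constraints. For the graphical models of marginal independence of \citet{cw93}, also called bidirected graph models \citep{ric03}, this is achieved by the log-mean linear parameterization of \citet{rll13}. Their main theorem states that a binary distribution belongs to the model of a graph exactly when the interactions indexed by the disconnected sets vanish. Log-mean linear interactions depend, in a non-linear way, on which level of each variable is coded as zero, and yet the theorem holds for every coding. It is natural to ask which other models behave in this way, and which other independence models can be represented at all.

In this paper we answer both questions. We show that the models that are log-mean linear under every coding are precisely the marginal independence models (Theorem~\ref{thm:all}). The constraints may have arbitrary real coefficients, and they may differ from one coding to another. For binary data we solve the finer problem in which only two codings are prescribed (Theorem~\ref{thm:two}). We then find all log-mean linear models of context-specific independence (Theorem~\ref{thm:csi}). Lastly, we prove that no other parameterization can add a single conditional independence model to the list while keeping the bidirected graph models linear (Theorem~\ref{thm:opt}).

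Earlier extensions enlarge the class of models that are known to be representable. \citet{rov15} treats variables with more than two levels, including independencies between dichotomized variables, and \citet{lr17} add covariates. Building on \citet{dr08} and \citet{bps22}, \citet{ps24} show that every discrete marginal independence model is toric in cumulative distribution coordinates. This is a multiplicative form of the direct half of Theorem~\ref{thm:all}, for which we claim no novelty. To our knowledge the converse half and Theorem~\ref{thm:two} are new, as are the necessity statements in Theorems~\ref{thm:csi} and~\ref{thm:opt}.

\section{Preliminaries}
\subsection{Parameterizations for categorical data}
Let $V=\{1,\ldots,p\}$ and let $X_v$, $v\in V$, take values in $\{0,\ldots,d_v\}$, where $d_v\ge1$. Level $0$ is called the baseline. We write $\I_V$ for the set of cells and $\Pi$ for the set of strictly positive distributions on $\I_V$. By a parameterization we mean a $C^1$ diffeomorphism from $\Pi$ onto an open subset of $\mathbb{R}^{|\I_V|-1}$.

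For a cell $i$ with support $D=\{v: i_v\ne0\}$, put
\[
\mu(i)=\pr(X_D=i_D),\qquad
\gamma(i)=\sum_{E\subseteq D}(-1)^{|D\setminus E|}\log\pr(X_E=i_E),
\]
so that $\mu(0)=1$ and $\gamma(0)=0$. With these constant entries omitted, $\mu$ and $\gamma$ are the mean and the log-mean linear parameterizations \citep{rll13,rov15}. We denote by $\mu_D$ and $\gamma_D$ their subvectors indexed by the cells with support $D$; for binary data these are scalars. M\"obius inversion gives
\begin{equation}\label{eq:basis}
\log\mu=\sum_{k\ne0}\gamma(k)\,u_k,\qquad
u_k(i)=1(i_v=k_v\text{ whenever }k_v\neq0).
\end{equation}

A log-mean linear model is a family $\Gamma=\{\pi\in\Pi:H^{\T}\gamma=0\}$, where $H$ is a real matrix. We always require $\Gamma$ to be non-empty. Equivalently, $\Gamma=\{\pi\in\Pi:\log\mu\in L\}$ for a linear space $L$ of functions on $\I_V$ that vanish at the cell $0$. The map $\log\mu$ identifies $\Gamma$ with a non-empty open subset of $L$, so $\Gamma$ determines $L$.

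A recoding $\sigma$ permutes the levels of each variable, and thereby acts on $\Pi$. A change of baseline is a recoding that exchanges level $0$ of a single variable with one of its other levels.

\begin{definition}
A log-mean linear model $\Gamma$ admits the recoding $\sigma$ if $\sigma(\Gamma)$ is a log-mean linear model. It is invariant under $\sigma$ if $\sigma(\Gamma)=\Gamma$.
\end{definition}
Thus $\Gamma$ admits $\sigma$ when the same hypothesis can be expressed in the new coding by some linear constraints, which need not resemble the original ones.

\subsection{Independence models}
Let $A$, $B$ and $K$ be disjoint subsets of $V$, with $A$ and $B$ non-empty. A context-specific independence model is the set of all $\pi\in\Pi$ satisfying a list, possibly empty, of statements $X_A\ci X_B\mid\{X_K=x_K\}$. Conditional and marginal independence models are defined likewise by statements $X_A\ci X_B\mid X_K$ and $X_A\ci X_B$, respectively. The model $B(\G)$ of a bidirected graph $\G$ requires $X_A\ci X_B$ whenever no edge joins $A$ to $B$; this is equivalent to the connected set Markov property.

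We say that the pair $(A,B)$ cuts $D$ if $D\subseteq A\cup B$ and $D$ meets both $A$ and $B$. By \citet[Theorem~1]{rll13} and its extension to general tables by \citet{rov15},
\begin{equation}\label{eq:cut}
X_A\ci X_B\quad\Longleftrightarrow\quad\gamma_D=0\text{ for every $D$ cut by $(A,B)$}.
\end{equation}
By the same results, both conditions are equivalent to the factorization of every mean supported in $A\cup B$ into its $A$-part and its $B$-part.

A connectivity system on a set is a family $\C$ of non-empty subsets that contains all singletons, and contains $C\cup C'$ whenever $C,C'\in\C$ intersect. The maximal members of $\C$ inside a set $D$ form a partition of $D$, and we call them its components. The connected sets of a graph are one example. The link between such families and marginal independence goes back to \citet{mat94}; see also \citet{ps24}.

\section{Log-mean linear models and marginal independence}
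Our first result identifies the models for which the choice of coding is immaterial. Its proof, like all the others, is given in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:all}
For a vector $X_V$ of categorical variables and a family $\M\subseteq\Pi$, the following conditions are equivalent:
\begin{itemize}
\item[(i)] $\M$ is a marginal independence model;
\item[(ii)] $\M=\{\pi\in\Pi:\gamma_D=0\text{ for every }D\notin\C\}$ for a connectivity system $\C$ on $V$;
\item[(iii)] $\M$ is a log-mean linear model invariant under every recoding;
\item[(iv)] $\M$ is a log-mean linear model that admits every change of baseline.
\end{itemize}
The system $\C$ is unique. It consists of the non-empty sets that are cut by none of the statements defining $\M$.
\end{theorem}

For $\M=B(\G)$ the uncut sets are the connected sets of $\G$, so (i)$\Rightarrow$(ii) contains Theorem~2 of \citet{rll13} and its extension to general tables. The new implication is (iv)$\Rightarrow$(ii). It says that linear constraints which survive the changes of baseline amount to zero constraints, that these involve whole subvectors $\gamma_D$, and that they express marginal independence and nothing else.

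This is a special property of $\gamma$. The multivariate logistic parameter $\eta$ of \citet{gm95} also represents bidirected graph models by zero constraints \citep{lmb09}. However, the binary model $\eta_{\{1,2,3\}}=0$ is invariant under every recoding and is not a marginal independence model.

\section{Log-mean linear models under two codings}
In this section all variables are binary. A recoding is then the map $\sigma_W$ that replaces $X_v$ by $1-X_v$ for all $v$ in some $W\subseteq V$. We fix $W$, put $U=V\setminus W$, and describe all models that admit this one recoding.

For non-empty $D\subseteq W$ and for $T\subseteq U$, the mean and log-mean linear parameters of $X_W$ given $\{X_T=1_T\}$ are
\[
\mu_{D|T}=\mu_{D\cup T}/\mu_T,\qquad
\gamma_{D|T}=\sum_{S\subseteq T}\gamma_{D\cup S},
\]
and we set $\mu_{\emptyset|T}=1$ and $\gamma_{\emptyset|T}=0$. Following a device of \citet{hl08}, we record equalities between parameters by colours.

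\begin{definition}
A coloured system on $W$ consists of a connectivity system $\C_T$ on $W$ for every $T\subseteq U$, together with a colour for every pair $(C,T)$ with $C\in\C_T$. For $D\subseteq W$, the type of $(D,T)$ is the multiset of the colours of $(C,T)$, as $C$ ranges over the components of $D$ in $\C_T$. The system is balanced if, whenever $(C,T)$ and $(C',T')$ have the same colour, every type occurs as often among the pairs $(E,T)$, $E\subseteq C$, as among the pairs $(E',T')$, $E'\subseteq C'$.
\end{definition}

We also need the notion of a misclassification of $X_W$. This replaces each $X_v$, $v\in W$, by a variable that equals $1$ with probability $\alpha_0$ if $X_v=0$ and with probability $\alpha_1$ if $X_v=1$. The replacements are independent given $X_V$. The rates are common to all $v\in W$, and we exclude $\alpha_0=\alpha_1=0$ and $\alpha_0=\alpha_1=1$, so that $\Pi$ is mapped into itself.

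\begin{theorem}\label{thm:two}
For a log-mean linear model $\Gamma$ for binary variables and a set $W\subseteq V$, the following conditions are equivalent:
\begin{itemize}
\item[(i)] $\Gamma$ admits $\sigma_W$;
\item[(ii)] $\Gamma$ is invariant under $\sigma_W$;
\item[(iii)] $\Gamma$ is closed under every misclassification of $X_W$;
\item[(iv)] there is a balanced coloured system on $W$ such that $\Gamma$ is defined by linear constraints on $(\gamma_T)_{T\subseteq U}$ together with
\begin{align}
\gamma_{D|T}&=0&&\text{whenever }D\notin\C_T,\label{eq:zero}\\
\gamma_{C|T}&=\gamma_{C'|T'}&&\text{whenever $(C,T)$ and $(C',T')$ have the same colour}.\label{eq:equal}
\end{align}
\end{itemize}
\end{theorem}

Hence a recoding either leaves a binary log-mean linear model unchanged or takes it out of the class altogether. For $W=V$ the surviving models are the marginal independence models with a balanced pattern of equalities between interactions. Examples are obtained by colouring the connected sets of a bidirected graph by their orbits under a group of automorphisms, as happens for the dissociated exchangeable networks of \citet{lrs18}.

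Different recodings admitted by the same model can be combined, and not only by composition.

\begin{corollary}\label{cor:ring}
For a binary log-mean linear model $\Gamma$, the family of the sets $W$ such that $\Gamma$ admits $\sigma_W$ is closed under union, intersection and difference.
\end{corollary}

As a result, the $p$ recodings in Theorem~\ref{thm:all}(iv) can be replaced by logarithmically many.

\begin{corollary}\label{cor:log}
For $p\ge3$ binary variables and sets $W_1,\ldots,W_k\subseteq V$, the following conditions are equivalent:
\begin{itemize}
\item[(i)] every log-mean linear model that admits $\sigma_{W_1},\ldots,\sigma_{W_k}$ is a marginal independence model;
\item[(ii)] the $p$ sets $\{j:v\in W_j\}$, $v\in V$, are distinct and non-empty.
\end{itemize}
In particular, the least $k$ for which (i) can hold is $\lceil\log_2(p+1)\rceil$.
\end{corollary}

\section{Log-mean linear models and conditional independence}
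We return to arbitrary numbers of levels. \citet[\S~5]{rll13} observed in an example that independence in a context $\{X_v=1\}$ can be expressed by linear constraints on $\gamma$. Several statements that are separately non-linear may jointly define a linear model, so it is not evident that contexts of this kind account for all cases. The next theorem shows that they do.

\begin{theorem}\label{thm:csi}
A context-specific independence model is log-mean linear if and only if it can be defined by statements $X_A\ci X_B\mid\{X_K=x_K\}$ in which no entry of $x_K$ is a baseline level.
\end{theorem}

Conditional independence models are invariant under recoding. By Theorem~\ref{thm:all}, they are therefore log-mean linear only when they are marginal independence models. One might hope to do better with a different parameterization $\theta$. Call a model flat for $\theta$ if it is the inverse image under $\theta$ of an affine subspace.

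\begin{theorem}\label{thm:opt}
Let $\theta$ be any parameterization for which every bidirected graph model on $V$ is flat. Then a conditional independence model is flat for $\theta$ if and only if it is a marginal independence model.
\end{theorem}

The simplest obstruction behind this theorem is classical. For binary variables, $X_1\ci X_2$ and $X_1\ci X_2\mid X_3$ hold together exactly when $X_1\ci X_{\{2,3\}}$ or $X_2\ci X_{\{1,3\}}$ \citep{bir63}, so the intersection of these two models is not a manifold. Many conditional independence models are flat for a marginal log-linear parameterization chosen to suit them \citep{rbn10,er13}. By Theorem~\ref{thm:opt}, unless the model is one of marginal independence, such a choice always sacrifices some bidirected graph model.

For graphical models we obtain an exact converse of the theorem of \citet{rll13}.

\begin{corollary}\label{cor:graph}
Let $\M\subseteq\Pi$ be defined by the global Markov property of an undirected graph, a directed acyclic graph or an acyclic directed mixed graph. Then $\M$ is log-mean linear if and only if $\M=B(\G)$ for a bidirected graph $\G$.
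\end{corollary}

\section{Application}\label{sec:app}
\citet{rll13} analysed four binary symptoms recorded by \citet{cop66}. They selected the model $\Gamma_0$ of the graph $1\leftrightarrow2\leftrightarrow3\leftrightarrow4$, in which $X_3$ is Depression. They then considered the sub-model $\Gamma_1$ with $\gamma_{\{2,3,4\}}=\gamma_{\{1,2,3,4\}}=0$, which adds the statement $X_{\{1,2\}}\ci X_4\mid\{X_3=1\}$, and fitted it under each of the two codings of Depression.

Our results show that the two codings could not have been replaced by one. The model $\Gamma_1$ admits $\sigma_W$ exactly when $3\notin W$, so no matrix $H$ expresses either hypothesis in the coding used for the other. Imposing both hypotheses amounts to adding $X_{\{1,2\}}\ci X_4\mid X_3$ to $\Gamma_0$. The resulting model is not flat for any parameterization that makes all bidirected graph models flat.

Equality constraints offer another route to parsimony. Adding $\gamma_{\{1,2\}}=\gamma_{\{3,4\}}$ to $\Gamma_0$ equates two dependence ratios, in the manner of \citet{esm95}. This model does not admit $\sigma_V$. If we also impose $\gamma_{\{1\}}=\gamma_{\{4\}}$ and $\gamma_{\{2\}}=\gamma_{\{3\}}$, the colouring becomes balanced. The hypothesis then continues to hold when all four symptoms are misclassified at common unknown rates. These claims are verified in Appendix~\ref{app:app}.

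\section{Discussion}
The dependence of log-mean linear interactions on the coding gives an exact description of marginal independence: it is the only kind of linear hypothesis available under all codings. Every other log-mean linear model requires a substantive reason for the choice of at least one baseline. For binary data, Theorem~\ref{thm:two} tells which choices matter, and shows that the same criterion governs robustness to misclassification.

Theorems~\ref{thm:all}, \ref{thm:csi} and~\ref{thm:opt} hold for all finite tables, whereas we have proved Theorem~\ref{thm:two} and its corollaries only for binary ones. With more levels, the means that involve only levels unaffected by the recoding can be constrained freely, and a classification would have to account for them. Inhomogeneous constraints $H^{\T}\gamma=h$, which can for instance fix a margin, lie outside the definition of a log-mean linear model and are not covered by Theorems~\ref{thm:all} and~\ref{thm:two}.

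\appendix
\section*{Appendices}
\section{Proofs of technical results}\label{app:proofs}
We write $y^a=\prod_jy_j^{a_j}$. A positive function on a log-mean linear model is called multiplicative if its logarithm is a linear form in $\gamma$. Two lemmas prepare the proof of Theorem~\ref{thm:all}.

\begin{lemma}\label{lem:tools}
(a) The functions $\zeta\mapsto e^{c\cdot\zeta}$, for distinct real vectors $c$, are linearly independent on every non-empty open set. The same holds for the functions $y\mapsto y^a$ of positive arguments.

(b) Let $f,f_1,\ldots,f_k$ be multiplicative on $\Gamma$. If at one point of $\Gamma$ the differential $df$ lies in the span of $df_1,\ldots,df_k$, then $f=\prod_jf_j^{a_j}$ throughout $\Gamma$ for some real $a_j$. If $\Gamma$ admits $\sigma$, the same holds for functions that are multiplicative in the new coding.
\end{lemma}
\begin{proof}
Part (a) is classical. In (b) the logarithms are linear forms on $L$, and a linear form is determined by its differential at one point. For the last assertion apply this argument to $\sigma(\Gamma)$, which is diffeomorphic to $\Gamma$ through $\sigma$.
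\end{proof}

Fix $v\in V$ and write cells as $(l,e)$, where $l$ is a level of $X_v$ and $e\in\I_{V\setminus\{v\}}$. Put $b_l(e)=\mu(l,e)/\mu(0,e)$ for $l\ne0$, and $b_0(e)=1-\sum_{l\ne0}b_l(e)$. These are conditional probabilities of the levels of $X_v$, and we regard them as functions from $\Gamma$ to $(0,1)$.

\begin{lemma}\label{lem:one}
Suppose that $\Gamma$ admits the exchange of the levels $0$ and $j$ of $X_v$. Let $\zeta$ be a basis of the span of the functions $\log\mu(l,e)$, $l\ne j$, on $\Gamma$. Then $\zeta$ and the distinct functions among the $\log b_j(e)$ form a system of linear coordinates on $L$. Moreover, $b_j(e)=b_j(e')$ on $\Gamma$ if and only if $b_0(e)=b_0(e')$ on $\Gamma$.
\end{lemma}
\begin{proof}
Choose $e_1,\ldots,e_k$ so that, with $y_s=b_j(e_s)$, the functions $(\zeta,\log y)$ are linear coordinates on $L$. For $l\notin\{0,j\}$, each $b_l(e)$ is the exponential of a linear form in $\zeta$. Hence
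\[
r_e=b_0(e)+b_j(e)=1-\sum_{l\ne0,j}b_l(e)
\]
depends on $\zeta$ only. Put $\bar y_s=b_0(e_s)=r_{e_s}-y_s$. The differentials of $(\zeta,\bar y)$ then form a basis at every point. The exchange leaves $\zeta$ unchanged and turns $b_j(e)$ into $b_0(e)$. So, for a given $e$, Lemma~\ref{lem:tools}(b) yields
\[
b_j(e)=\exp(c\cdot\zeta)\,y^a,\qquad b_0(e)=\exp(c'\cdot\zeta)\,\bar y^{a'}.
\]
Differentiating $b_0(e)+b_j(e)=r_e$ with respect to $y_s$ gives
\begin{equation}\label{eq:diff}
a_s\,b_j(e)/y_s=a'_s\,b_0(e)/\bar y_s.
\end{equation}
If $a=0$, then $a'=0$. The identity $\sum_lb_l(e)=1$ would then express $1$ as a sum of at least two exponentials of linear forms, contrary to Lemma~\ref{lem:tools}(a).

Choose therefore $s$ with $a_s\ne0$, and let $\kappa=a'_s/a_s$. From (\ref{eq:diff}),
\[
b_j(e)=\frac{\kappa\,r_e\,y_s}{r_{e_s}+(\kappa-1)y_s},\qquad
a_s=\frac{\partial\log b_j(e)}{\partial\log y_s}=\frac{r_{e_s}}{r_{e_s}+(\kappa-1)y_s}.
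\]
Since $a_s$ is constant, $\kappa=1$. Thus $b_j(e)=(r_e/r_{e_s})y_s$ and $r_e=\exp(c\cdot\zeta)\,r_{e_s}$, that is,
\[
1+\exp(c\cdot\zeta)\sum_{l\ne0,j}b_l(e_s)=\exp(c\cdot\zeta)+\sum_{l\ne0,j}b_l(e).
\]
Both sides are sums of exponentials of linear forms, each with coefficient one. By Lemma~\ref{lem:tools}(a) the constant $1$ occurs on the right, and $b_l(e)<1$ forces $c=0$. We conclude that $b_j(e)=y_s$ and $b_0(e)=\bar y_s$. The $y_s$ are distinct and so are the $\bar y_s$, which proves both assertions.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:all}}
We first show (i)$\Leftrightarrow$(ii). Given a list of statements, let $\C$ consist of the non-empty sets that none of them cuts. It contains the singletons. If $C,C'\in\C$ intersect and $C\cup C'\subseteq A\cup B$ for a pair $(A,B)$ on the list, then both lie in $A$ or both lie in $B$. So $\C$ is a connectivity system, and (ii) follows from (\ref{eq:cut}). Conversely, given $\C$, choose a component $C$ of each non-empty $D\notin\C$. The pair $(C,D\setminus C)$ cuts $D$ and cuts no member of $\C$, so by (\ref{eq:cut}) these pairs define the model in (ii). The system is unique because the model determines $L$.

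Conditions (i) and (ii) together imply (iii), which implies (iv).

It remains to show (iv)$\Rightarrow$(ii). For $v\in V$, call $e,e'\in\I_{V\setminus\{v\}}$ equivalent if $b_0(e)=b_0(e')$ on $\M$. Let $\mathcal{A}_v$ be the algebra of the functions on $\I_{V\setminus\{v\}}$ that are constant on equivalence classes. For every level $j\ne0$ of $X_v$, Lemma~\ref{lem:one} gives two facts:
\begin{itemize}
\item[(a)] if $f\in L$, then $f(j,\cdot)-f(0,\cdot)\in\mathcal{A}_v$;
\item[(b)] if $g\in\mathcal{A}_v$, then the function $(l,e)\mapsto1(l=j)g(e)$ belongs to $L$.
\end{itemize}
For (b), take the element of $L$ with coordinates $\zeta=0$ and $\log y_s=g(e_s)$.

It follows that $L$ is mapped into itself by the operators
\[
(P_{v,j}f)(l,e)=1(l=j)\{f(j,e)-f(0,e)\}.
\]
On the basis in (\ref{eq:basis}) they act as $P_{v,j}u_k=1(k_v=j)u_k$. Products of these projections and of their complements isolate each basis vector. Hence $L$ is spanned by the $u_k$ that it contains.

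If $k_v\ne0$, then (a) and (b) show that $u_k\in L$ exactly when $u_{k_{V\setminus\{v\}}}\in\mathcal{A}_v$. This condition does not depend on which non-zero level $k_v$ is. Changing one entry at a time, we see that membership of $u_k$ in $L$ depends only on the support of $k$. Let $\C$ be the family of the supports that occur, and write $u_D$ for the basis function of the cell equal to $1$ on $D$ and to $0$ elsewhere. Since $1\in\mathcal{A}_v$, we have $\{v\}\in\C$. If $C,C'\in\C$ both contain $v$, then
\[
u_{(C\cup C')\setminus\{v\}}=u_{C\setminus\{v\}}\,u_{C'\setminus\{v\}}\in\mathcal{A}_v,
\]
so $C\cup C'\in\C$. This proves (ii).

\subsection*{Proof of Theorem~\ref{thm:two}}
The recoding $\sigma_W$ is an involution, and it is the misclassification with $\alpha_0=1$ and $\alpha_1=0$. Hence (iii)$\Rightarrow$(ii)$\Rightarrow$(i).

Next we put (iv) in multiplicative form. In a balanced system, sets of the same colour have equally many subsets, and hence the same size. Let $a_j(D,T)$ be the multiplicity of colour $j$ in the type of $(D,T)$. We claim that (\ref{eq:zero}) and (\ref{eq:equal}) hold if and only if there are numbers $y_j>0$, one for each colour, such that
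\begin{equation}\label{eq:mono}
\mu_{D|T}=y^{a(D,T)}\qquad(D\subseteq W,\ T\subseteq U).
\end{equation}
Indeed, $\log\mu_{D|T}=\sum_{E\subseteq D}\gamma_{E|T}$. Induction on $|D|$ shows that (\ref{eq:zero}) is equivalent to the factorization of every $\mu_{D|T}$ over the components of $D$. Given this, $\log\mu_{C|T}-\gamma_{C|T}$ is the sum of the interactions of the members of $\C_T$ properly contained in $C$. By balance and induction on size, the $\gamma_{C|T}$ are constant on each colour if and only if the $\mu_{C|T}$ are. This proves the claim.

We now show (iv)$\Rightarrow$(iii). A misclassification leaves the distribution of $X_U$ unchanged and replaces $\mu_{D|T}$ by
\begin{equation}\label{eq:mis}
\sum_{E\subseteq D}\alpha_0^{|D\setminus E|}(\alpha_1-\alpha_0)^{|E|}\mu_{E|T}.
\end{equation}
Under (\ref{eq:mono}), $\mu_{E|T}$ is the product of $\mu_{E\cap C|T}$ over the components $C$ of $D$, so (\ref{eq:mis}) factorizes over these components. The type of $(E,T)$ determines both $|E|$ and $\mu_{E|T}$. Hence, by balance, the value of (\ref{eq:mis}) for $D\in\C_T$ depends only on the colour of $(D,T)$. Thus (\ref{eq:mono}) is preserved.

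The implication (i)$\Rightarrow$(iv) takes four steps.

\medskip\noindent\textit{Step 1: coordinates.}
Put $\bar\mu_{D|T}=\pr(X_D=0_D\mid X_T=1_T)$. These functions, and the $\mu_T$, are multiplicative in the new coding. By inclusion and exclusion,
\begin{equation}\label{eq:ie}
\bar\mu_{D|T}=\sum_{E\subseteq D}(-1)^{|E|}\mu_{E|T},\qquad
\mu_{D|T}=\sum_{E\subseteq D}(-1)^{|E|}\bar\mu_{E|T}.
\end{equation}
Let $\zeta$ be a basis of the span of the functions $\log\mu_T$, $T\subseteq U$, on $\Gamma$. List the pairs $(D,T)$ with $D\ne\emptyset$ in order of non-decreasing $|D|$. Call a pair free if $\log\mu_{D|T}$ is not in the span of $\zeta$ and of the corresponding functions of the earlier pairs. If $(D,T)$ is the $j$th free pair, put $y_j=\mu_{D|T}$, $\bar y_j=\bar\mu_{D|T}$ and $w_j=|D|$. Then $(\zeta,\log y)$ are linear coordinates on $L$. We give the monomial $y^a$ the weight $w\cdot a$.

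In Steps 2 and 3 we prove, by induction along the list, that every pair has a vector $a=a(D,T)$ of non-negative integers such that, on $\Gamma$,
\begin{equation}\label{eq:claim}
\mu_{D|T}=y^a,\qquad\bar\mu_{D|T}=\bar y^a,\qquad w\cdot a=|D|.
\end{equation}
This is trivial for free pairs, and holds with $a=0$ for $D=\emptyset$.

\medskip\noindent\textit{Step 2: the exponents are non-negative integers.}
Take a pair $(D,T)$ that is not free, and put $n=|D|$ and $\epsilon=(-1)^n$. In this step and the next, $y$ and $\bar y$ comprise only the earlier free pairs. By (\ref{eq:ie}) and the inductive hypothesis there are polynomials $g_j$ and $Q$, all with constant term $1$, such that
\begin{align*}
\bar y_j&=g_j(y),&\bar\mu_{D|T}&=\epsilon\mu_{D|T}+Q(y),\\
y_j&=g_j(\bar y),&\mu_{D|T}&=\epsilon\bar\mu_{D|T}+Q(\bar y).
\end{align*}
Here $g_j$ is $(-1)^{w_j}y_j$ plus terms of smaller weight, and all terms of $Q$ have weight less than $n$. In particular, $y\mapsto\bar y$ is a polynomial diffeomorphism.

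Since the pair is not free, $\mu_{D|T}=e^{c\cdot\zeta}y^a$ for real vectors $c$ and $a$. Therefore $\bar\mu_{D|T}$ is a smooth function of $(\zeta,\bar y)$, and Lemma~\ref{lem:tools}(b) gives $\bar\mu_{D|T}=e^{c'\cdot\zeta}\bar y^b$. So
\[
e^{c'\cdot\zeta}g(y)^b=\epsilon\,e^{c\cdot\zeta}y^a+Q(y)
\]
on an open box of values of $(\zeta,y)$. Fix $y$ with $Q(y)\ne0$. We obtain a linear relation between $e^{c'\cdot\zeta}$, $e^{c\cdot\zeta}$ and $1$ with three non-zero coefficients. By Lemma~\ref{lem:tools}(a), $c=c'=0$, and hence
\begin{equation}\label{eq:key}
g(y)^b=\epsilon y^a+Q(y).
\end{equation}

As $\mu_{D|T}<1$, some $a_j$ is non-zero. Let $\delta=y_j\,\partial/\partial y_j$ and $R=\sum_ib_i\,\delta g_i/g_i$. The rational function $R$ vanishes at the origin. Applying $\delta$ to (\ref{eq:key}) gives
\[
\epsilon(a_j-R)\,y^a=RQ-\delta Q.
\]
Multiplication by $\prod_ig_i$ turns this into $y^aS(y)=P(y)$, where $S$ and $P$ are polynomials and $S(0)=\epsilon a_j\ne0$. By Lemma~\ref{lem:tools}(a), $y^a$ occurs as a term of $P$. So all entries of $a$ are non-negative integers. Exchanging the roles of the two codings gives the same conclusion for $b$. Thus (\ref{eq:key}) is an identity between polynomials.

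\medskip\noindent\textit{Step 3: the exponents agree.}
Put $h=w\cdot a\ge1$ and $h'=w\cdot b$, and substitute $y_j=t^{w_j}$ in (\ref{eq:key}). By the inductive hypothesis, $g_j$ becomes $(1-t)^{w_j}$ and $Q$ becomes $(1-t)^n-\epsilon t^n$. Hence
\[
(1-t)^{h'}=(1-t)^n+\epsilon(t^h-t^n).
\]
If $h>n$, then $h'=h$, and the coefficient of $t^n$ is zero on the right but not on the left.

If $h<n$, then $n\geq2$. The right side has degree $n-1$, and its leading coefficient has absolute value $n-1(h=n-1)$. This forces $n=2$ and $h=h'=1$. Then (\ref{eq:key}) reads $1-y_l=y_j+1-y_s-y_{s'}$, where $y_j=\mu_{D|T}$ and $y_s,y_{s'}$ are the conditional means of the two variables in $D$. So $\mu_{D|T}$ equals one of these two means, which contradicts strict positivity.

Therefore $h=n$, and then $h'=n$. Comparing the terms of weight $n$ in (\ref{eq:key}) gives $b=a$. This completes the proof of (\ref{eq:claim}).

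\medskip\noindent\textit{Step 4: the coloured system.}
Let $\C_T$ consist of the sets $C$ for which $\mu_{C|T}$ is a single variable $y_j$, and give $(C,T)$ the colour $j$. A monomial of weight one is a single variable, so $\C_T$ contains the singletons. Define the polynomial $G_{D,T}=\sum_{E\subseteq D}y^{a(E,T)}$, and write $G_j$ for that of the $j$th free pair. By (\ref{eq:ie}) and (\ref{eq:claim}), $\bar\mu_{D|T}$ is obtained from $G_{D,T}$ by replacing each $y_j$ by $(-1)^{w_j}y_j$. The identity $\bar\mu_{D|T}=\bar y^{a(D,T)}$ therefore gives
\begin{equation}\label{eq:G}
G_{D,T}=\prod_jG_j^{a_j(D,T)}.
\end{equation}
Fix $T$ and omit it from the notation. Let $\ell_D$ and $\ell_j$ be the parts of $G_D$ and $G_j$ of ordinary degree one. Thus $\ell_D$ counts the members of $\C$ inside $D$ by colour, and (\ref{eq:G}) implies
\begin{equation}\label{eq:ell}
\ell_D=\sum_ja_j(D)\,\ell_j.
\end{equation}
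Each $\ell_j$ is $y_j$ plus variables of smaller weight, so the $\ell_j$ are linearly independent.

We show by induction on $n=|D|$ that the maximal members of $\C$ inside $D$ are pairwise disjoint, and that $a(D)$ is the sum of their exponent vectors. The argument adapts the counting used to reconstruct a disconnected graph from its subgraphs \citep{kel57}. There is nothing to prove if $D=\emptyset$ or $D\in\C$. Otherwise choose $j$ of largest weight with $a_j(D)>0$; then $w_j<n$. By (\ref{eq:ell}), every member of $\C$ inside $D$ has size at most $w_j$, and one of them, say $A$, has colour $j$. Since $\ell_A=\ell_j$,
\[
\ell_D-\ell_A=\sum_i\{a_i(D)-1(i=j)\}\,\ell_i.
\]
The right side involves only variables of weight at most $n-w_j$. So every $C\in\C$ inside $D$ but not inside $A$ has $|C|\le n-w_j$. If such a $C$ met $A$, then $|A\cup C|<n$, and the inductive hypothesis for $A\cup C$ would give $A\cup C\in\C$. This is impossible, because $|A\cup C|>w_j$. Hence every member of $\C$ inside $D$ lies in $A$ or in $D\setminus A$. It follows that $\ell_D=\ell_A+\ell_{D\setminus A}$, and so $a(D)=a(A)+a(D\setminus A)$. The inductive hypothesis for $D\setminus A$ finishes the induction.

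Consequently each $\C_T$ is a connectivity system, and $a(D,T)$ records the type of $(D,T)$. By (\ref{eq:G}), all pairs of colour $j$ have the same polynomial $G_j$, which is the condition of balance. Finally, $(\zeta,\log y)$ are linear coordinates on $L$. So $\pi\in\Gamma$ exactly when $(\log\mu_T)_{T\subseteq U}$ lies in the corresponding projection of $L$ and (\ref{eq:mono}) holds for some positive $y$. This is (iv).

\subsection*{Proof of Corollary~\ref{cor:ring}}
By Theorem~\ref{thm:two}(ii) the family is closed under symmetric difference. It suffices to show that, if it contains $W$ and $W'$, then it contains $S=W\cap W'$.

For $A\subseteq V$ and real $s,t$, let $\Lambda_A(s,t)$ be the linear map of the mean parameter obtained by substituting $s+tX_v$ for $X_v$, $v\in A$, in $\mu_D=\Ex\prod_{v\in D}X_v$. These maps compose as the substitutions do. The argument following (\ref{eq:mis}) is valid for all real $\alpha_0$ and $\alpha_1$. So $\Lambda_W(s,t)$ sends $\pi\in\Gamma$ into $\Gamma$ whenever the image lies in $\Pi$.

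Applying in turn $\Lambda_W(s,1)$, $\sigma_{W'}$, $\Lambda_W(-s,1)$ and $\sigma_{W'}$ gives $\Lambda_S(2s,1)$. Hence $\Lambda_S(s,1)\pi\in\Gamma$ for every $\pi\in\Gamma$ and all small $s$. Differentiating $\log\mu$ at $s=0$ shows that the function
\[
D\mapsto\sum_{v\in D\cap S}\exp(f_{D\setminus\{v\}}-f_D)
\]
belongs to $L$ for $f=\log\mu(\pi)$. Such $f$ fill an open subset of $L$, so by analyticity the same holds at $f=0$. That is, $D\mapsto|D\cap S|$ belongs to $L$, and so $\Lambda_S(0,t)$ preserves the constraints for every $t>0$.

Composing the two kinds of maps, we find that $\Lambda_S(s,1-2s)\pi\in\Gamma$ for small $s$. For $0\le s\le1$ this is a misclassification of $\pi$, so it lies in $\Pi$, and $H^{\T}\gamma$ is analytic in $s$ on this interval. It therefore vanishes at $s=1$, where the map is $\sigma_S$.

\subsection*{Proof of Corollary~\ref{cor:log}}
Under (ii), every singleton is obtained from $W_1,\ldots,W_k$ by intersections and differences. So (i) follows from Corollary~\ref{cor:ring} and Theorem~\ref{thm:all}.

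Suppose that (ii) fails. If two variables $v,v'$ belong to the same sets $W_j$, consider the model $\gamma_{\{v\}}=\gamma_{\{v'\}}$. If some $v$ belongs to none, choose two other variables and consider $X_a\ci X_b\mid\{X_v=1\}$, that is, $\gamma_{\{a,b\}}+\gamma_{\{a,b,v\}}=0$. In each case the model is non-empty and invariant under every $\sigma_{W_j}$, but its space $L$ is not of the form in Theorem~\ref{thm:all}(ii). The last assertion holds because a set of size $k$ has $2^k-1$ non-empty subsets.

\subsection*{Proof of Theorem~\ref{thm:csi}}
If $x_K$ has no baseline entry, the means of the conditional distribution given $\{X_K=x_K\}$ are ratios of entries of $\mu$. Applying (\ref{eq:cut}) to that distribution shows that the statement is a linear constraint on $\log\mu$. This proves sufficiency.

Conversely, let $\M$ be a context-specific independence model that is log-mean linear. It contains all product distributions, so $L$ contains every $u_k$ for which $k$ has a single non-zero entry. Suppose that, independently for each $v$, an observed level $l\ne0$ of $X_v$ is retained with probability $t_{v,l}>0$ and is otherwise replaced by $0$. This thinning preserves $\Pi$ and multiplies $\mu(i)$ by $\prod_{v:i_v\ne0}t_{v,i_v}$. Hence it preserves $\M$.

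Take a defining statement $X_A\ci X_B\mid\{X_K=x_K\}$, and put $K_0=\{v\in K:x_v=0\}$ and $K_1=K\setminus K_0$. For $\pi\in\M$ define the polynomial
\[
\Phi(z_A,z_B,z_{K_0})=\Ex\Big\{\prod_{v\in A\cup B\cup K_0}(1+z_{v,X_v})\;\Big|\;X_{K_1}=x_{K_1}\Big\},
\]
where $z_{v,0}=0$ and $z_v=(z_{v,l})_{l\ne0}$ is a group of indeterminates. Its coefficients are conditional means. Thin the variables in $K_0$ only. The analogous polynomial for $X_{A\cup B}$, given that the thinned vector lies in the context $x_K$, is $\Phi(z_A,z_B,-t)/\Phi(0,0,-t)$. The statement holds after thinning for an open set of values of $t$, so we obtain the polynomial identity
\[
\Phi(z_A,z_B,z_{K_0})\,\Phi(0,0,z_{K_0})=\Phi(z_A,0,z_{K_0})\,\Phi(0,z_B,z_{K_0}).
\]
Every irreducible factor of $\Phi$ divides one of the two factors on the right, so it does not involve both $z_A$ and $z_B$. Moreover, $\Phi$ has degree one in each group $z_v$, so each group occurs in exactly one irreducible factor. Thus $\Phi=\Phi_1(z_{A'})\Phi_2(z_{B'})$ for a partition of $A\cup B\cup K_0$ into $A'\supseteq A$ and $B'\supseteq B$. We may take both constant terms to be $1$. The conditional means then factorize, and so
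\begin{equation}\label{eq:strong}
X_{A'}\ci X_{B'}\mid\{X_{K_1}=x_{K_1}\}.
\end{equation}

There are finitely many statements (\ref{eq:strong}), and each is a linear constraint on $\log\mu$. A non-empty open subset of $L$ cannot be covered by finitely many proper subspaces, so one of these statements holds throughout $\M$. It implies the original statement. Replacing every defining statement in this way leaves $\M$ unchanged.

\subsection*{Proof of Theorem~\ref{thm:opt}}
Let $I(A,B)$ be the model $X_A\ci X_B$. It is the model of the bidirected graph that lacks exactly the edges between $A$ and $B$, so it is flat. Intersections of flat models are flat, which proves sufficiency.

For necessity, let $\pi_0$ be the uniform distribution. A flat model $\M$ through $\pi_0$ is a manifold. We denote its tangent space at $\pi_0$ by $\Tan(\M)$, and identify a tangent vector $\pi_0\phi$ with the function $\phi$. Since flat models correspond to affine subspaces, any two of them through $\pi_0$ satisfy
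\begin{equation}\label{eq:flat}
\Tan(\M\cap\M')=\Tan(\M)\cap\Tan(\M'),\qquad
\Tan(\M)\subseteq\Tan(\M')\ \Rightarrow\ \M\subseteq\M'.
\end{equation}

For $D\neq\emptyset$, let $F_D$ be the space of the functions of $x_D$ that sum to zero in each argument. The spaces $F_D$ decompose $\Tan(\Pi)$ into irreducible and pairwise inequivalent representations of the group of recodings; see \citet{mcc00} for this view of factorial models. A flat conditional independence model $\M$ is invariant under that group, so $\Tan(\M)=\bigoplus_{D\in\mathcal{D}}F_D$ for some family $\mathcal{D}$. For $I(A,B)$ this family consists of the sets not cut by $(A,B)$. Indeed, differentiating the factorization of the margin on $A\cup B$ gives one inclusion, and the dimensions agree by (\ref{eq:cut}).

Take a defining statement $X_A\ci X_B\mid X_K$ of $\M$, and put $N=A\cup B\cup K$. A chain is a sequence $S_1,\ldots,S_r$, $r\ge1$, of members of $\mathcal{D}$ inside $N$ such that $S_1$ meets $A$ and consecutive sets intersect. We claim that no set of a chain meets $B$.

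The theorem follows from this claim. Let $A'$ be the union of $A$ and of all sets in chains, and let $B'=N\setminus A'$, which contains $B$. The pair $(A',B')$ cuts no member of $\mathcal{D}$, so $\M\subseteq I(A',B')$ by (\ref{eq:flat}). As $X_{A'}\ci X_{B'}$ implies the original statement, every defining statement can be replaced by a marginal one.

To prove the claim, suppose that $S_1,\ldots,S_r$ is a shortest chain whose last set meets $B$. Then non-consecutive sets are disjoint, only $S_1$ meets $A$, and only $S_r$ meets $B$. Choose $v_0\in S_1\cap A$, $v_r\in S_r\cap B$, and $v_a\in S_a\cap S_{a+1}$ for $0<a<r$. These vertices are distinct, and of them $S_a$ contains exactly $v_{a-1}$ and $v_a$.

Let $\M'$ be the intersection of $\M$ with all the models $I(\{v\},D\setminus\{v\})$, where $v\in D$, $|D|\ge2$, and no $a$ satisfies $v\in S_a\subseteq D$. It is flat and invariant under recoding, and by (\ref{eq:flat}) its tangent space contains every $F_{S_a}$. Put $Y_v=1(X_v\ne0)$, and let $\xi^0_v$ be $Y_v$ standardized under $\pi_0$. Writing $\xi^0_D=\prod_{v\in D}\xi^0_v$, we have
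\[
\phi=\sum_{a=1}^r\xi^0_{S_a}\in\Tan(\M').
\]
Near $\pi_0$, the orthogonal projection of $\M'$ onto its tangent space is a diffeomorphism that commutes with recodings. Lifting $t\phi$ gives a curve $\pi_t=\pi_0(1+t\phi)+o(t)$ in $\M'$. Like $\phi$, each $\pi_t$ is invariant under permutations of the non-zero levels.

Let $\xi_v$ be $Y_v$ standardized under $\pi_t$, and put $\xi_D=\prod_{v\in D}\xi_v$ and $c_D=\Ex_{\pi_t}\xi_D$. Each $\xi_v$ takes one positive and one negative value. By centring and the definition of $\M'$, we have $c_D=0$ unless $D$ is a union of some of the $S_a$. Since $|S_a|\ge2$, we also have $\xi_v=\xi^0_v+o(t)$, and so
\begin{equation}\label{eq:order}
c_{S_a}=t+o(t),\qquad c_D=o(t)\quad\text{for all other }D\ne\emptyset.
\end{equation}
For $a\le b$, let $P_{a,b}=\sum_Dc_D\xi_D$, where $D$ ranges over the distinct unions of sets among $S_a,\ldots,S_b$, the empty union included. By the orthogonal expansion of \citet{bah61}, $P_{1,r}$ is the ratio of the distribution of $Y_N$ to the product of its one-dimensional margins.

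Say that a function splits at $(v,v')$ if it is the product of a function free of $y_v$ and a function free of $y_{v'}$. By the invariance of $\pi_t$,
\[
\pr(Y_N=y)=\pr(X_N=y)\prod_{v\in N}d_v^{\,y_v}\qquad(y\in\{0,1\}^N).
\]
So $X_A\ci X_B\mid X_K$ implies that $P_{1,r}$ splits at $(v_0,v_r)$. We reach a contradiction by showing that, for small $t\ne0$, no $P_{a,b}$ splits at $(v_{a-1},v_b)$. The proof is by induction on $b-a$.

Write $P_{a,b}=Q_0+Q_1+Q_2+Q_3$, collecting the terms whose index set contains neither of $v_{a-1}$ and $v_b$, only the first, only the second, and both. Because $(1,\xi_v)$ is a basis of the functions of $y_v$, splitting implies
\begin{equation}\label{eq:det}
Q_0Q_3=Q_1Q_2.
\end{equation}
An index set contains $v_{a-1}$ exactly when it contains $S_a$, and it contains $v_b$ exactly when it contains $S_b$.

If $b=a$, then $Q_0=1$, $Q_1=Q_2=0$ and $Q_3\ne0$, contrary to (\ref{eq:det}). If $b=a+1$, then (\ref{eq:det}) reduces to
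\[
c_{S_a\cup S_b}=c_{S_a}c_{S_b}\,\xi_{S_a\cap S_b}.
\]
This is impossible, since the right side takes both signs.

If $b\ge a+2$, then $S_a$ and $S_b$ are disjoint, and
\[
Q_0=P_{a+1,b-1},\quad Q_1=\xi_{S_a}R_1,\quad Q_2=\xi_{S_b}R_2,\quad Q_3=\xi_{S_a}\xi_{S_b}R_3.
\]
Here $R_1$ is free of $y_{S_a}$, while $R_2$ and $R_3$ are free of $y_{S_b}$. By (\ref{eq:order}), both $R_1$ and $R_2$ equal $t+o(t)$, so they vanish nowhere. Then (\ref{eq:det}) shows that $R_3$ vanishes nowhere and that $P_{a+1,b-1}=R_1\,(R_2/R_3)$. This function splits at $(v_a,v_{b-1})$, contrary to the inductive hypothesis. The claim is proved.

\subsection*{Proof of Corollary~\ref{cor:graph}}
Sufficiency follows from Theorem~\ref{thm:all}. For necessity, let $\G$ join two vertices when the given graph has a path without colliders between them. Sets with no edge of $\G$ between them are separated by the empty set, so $\M\subseteq B(\G)$.

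For an edge $\{v,v'\}$ of $\G$, take such a path. Place along it a positive Markov chain in which $X_v$ and $X_{v'}$ are dependent, and let all other variables be independent of it and of each other. This distribution belongs to $\M$, because any set separating two vertices of the path contains a vertex between them.

If $\M$ is log-mean linear, then it satisfies Theorem~\ref{thm:all}(iii) and so has a connectivity system $\C$. The distributions just constructed show that $\C$ contains every edge of $\G$, and hence every connected set. Thus $B(\G)\subseteq\M$.

\section{Details on the application}\label{app:app}
The sets $\{2,3\}$ and $\{3,4\}$ index unconstrained interactions of $\Gamma_1$, whereas their union does not. So $\Gamma_1$ is not a marginal independence model. Its description by independence statements shows that it is invariant under the recodings of $X_1$, $X_2$ and $X_4$. If it admitted $\sigma_W$ for some $W$ containing $3$, it would admit $\sigma_{\{3\}}$ by Corollary~\ref{cor:ring}, contradicting Theorem~\ref{thm:all}.

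Let $\M$ be obtained by adding $X_{\{1,2\}}\ci X_4\mid X_3$ to $\Gamma_0$. It contains the two bidirected graph models obtained by deleting the edge $2\leftrightarrow3$ or the edge $3\leftrightarrow4$. If $\M$ were a marginal independence model, its connectivity system would contain all three edges, and we would have $\Gamma_0\subseteq\M\subseteq\Gamma_1$. This is false, so Theorem~\ref{thm:opt} applies.

Finally, take $W=V$ and add $\gamma_{\{1,2\}}=\gamma_{\{3,4\}}$ to $\Gamma_0$. The space $L$ determines the only coloured system that could describe this model: $\{1,2\}$ and $\{3,4\}$ share a colour, and all other connected sets have colours of their own. The singletons inside these two sets have different colours, so the system is not balanced. It becomes balanced once $\{1\}$ is coloured like $\{4\}$ and $\{2\}$ like $\{3\}$. Both claims of \S~\ref{sec:app} about these models now follow from Theorem~\ref{thm:two}.

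\begin{thebibliography}{99}\small
\bibitem[Bahadur(1961)]{bah61} Bahadur, R.~R. (1961). A representation of the joint distribution of responses to $n$ dichotomous items. In H.~Solomon (Ed.), \emph{Studies in Item Analysis and Prediction}, 158--168. Stanford University Press.
\bibitem[Birch(1963)]{bir63} Birch, M.~W. (1963). Maximum likelihood in three-way contingency tables. \emph{J. R. Statist. Soc. B} 25, 220--233.
\bibitem[Boege et~al.(2022)]{bps22} Boege, T., S.~Petrovi\'c, and B.~Sturmfels (2022). Marginal independence models. In \emph{Proceedings of ISSAC 2022}. arXiv:2112.10287.
\bibitem[Coppen(1966)]{cop66} Coppen, A. (1966). The Marke--Nyman temperament scale: an English translation. \emph{Brit. J. Med. Psychol.} 39, 55--59.
\bibitem[Cox and Wermuth(1993)]{cw93} Cox, D.~R. and N.~Wermuth (1993). Linear dependencies represented by chain graphs. \emph{Statist. Sci.} 8, 204--218.
\bibitem[Drton and Richardson(2008)]{dr08} Drton, M. and T.~S. Richardson (2008). Binary models for marginal independence. \emph{J. R. Statist. Soc. B} 70, 287--309.
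\bibitem[Ekholm et~al.(1995)]{esm95} Ekholm, A., P.~W.~F. Smith, and J.~W. McDonald (1995). Marginal regression analysis of a multivariate binary response. \emph{Biometrika} 82, 847--854.
\bibitem[Evans and Richardson(2013)]{er13} Evans, R.~J. and T.~S. Richardson (2013). Marginal log-linear parameters for graphical Markov models. \emph{J. R. Statist. Soc. B} 75, 743--768.
\bibitem[Glonek and McCullagh(1995)]{gm95} Glonek, G.~F.~V. and P.~McCullagh (1995). Multivariate logistic models. \emph{J. R. Statist. Soc. B} 57, 533--546.
\bibitem[H{\o}jsgaard and Lauritzen(2008)]{hl08} H{\o}jsgaard, S. and S.~L. Lauritzen (2008). Graphical Gaussian models with edge and vertex symmetries. \emph{J. R. Statist. Soc. B} 70, 1005--1027.
\bibitem[Kelly(1957)]{kel57} Kelly, P.~J. (1957). A congruence theorem for trees. \emph{Pacific J. Math.} 7, 961--968.
\bibitem[Lauritzen et~al.(2018)]{lrs18} Lauritzen, S., A.~Rinaldo, and K.~Sadeghi (2018). Random networks, graphical models and exchangeability. \emph{J. R. Statist. Soc. B} 80, 481--508.
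\bibitem[Lupparelli et~al.(2009)]{lmb09} Lupparelli, M., G.~M. Marchetti, and W.~P. Bergsma (2009). Parameterizations and fitting of bi-directed graph models to categorical data. \emph{Scand. J. Statist.} 36, 559--576.
\bibitem[Lupparelli and Roverato(2017)]{lr17} Lupparelli, M. and A.~Roverato (2017). Log-mean linear regression models for binary responses with an application to multimorbidity. \emph{J. R. Statist. Soc. C} 66, 227--252.
\bibitem[Mat\'u\v{s}(1994)]{mat94} Mat\'u\v{s}, F. (1994). Stochastic independence, algebraic independence and abstract connectedness. \emph{Theoret. Comput. Sci.} 134, 455--471.
\bibitem[McCullagh(2000)]{mcc00} McCullagh, P. (2000). Invariance and factorial models. \emph{J. R. Statist. Soc. B} 62, 209--256.
\bibitem[Ponce Carri\'on and Sullivant(2024)]{ps24} Ponce Carri\'on, F. and S.~Sullivant (2024). Marginal independence and partial set partitions. arXiv:2402.16292.
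\bibitem[Richardson(2003)]{ric03} Richardson, T.~S. (2003). Markov properties for acyclic directed mixed graphs. \emph{Scand. J. Statist.} 30, 145--157.
\bibitem[Roverato(2015)]{rov15} Roverato, A. (2015). Log-mean linear parameterization for discrete graphical models of marginal independence and the analysis of dichotomizations. \emph{Scand. J. Statist.} 42, 627--648. Preprint arXiv:1302.4641, where (\ref{eq:cut}) is Theorem~3.1.
\bibitem[Roverato et~al.(2013)]{rll13} Roverato, A., M.~Lupparelli, and L.~La~Rocca (2013). Log-mean linear models for binary data. \emph{Biometrika} 100, 485--494. arXiv:1109.6239.
\bibitem[Rudas et~al.(2010)]{rbn10} Rudas, T., W.~P. Bergsma, and R.~N\'emeth (2010). Marginal log-linear parameterization of conditional independence models. \emph{Biometrika} 97, 1006--1012.
\end{thebibliography}
\end{document}
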